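# Near-optimal estimation in spatially distributed systems: how many signals to share with neighbors?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study steady-state estimation of a scalar, spatially invariant parabolic system on the real line, with noisy full-state measurements, rational noise spectra and a bounded Kalman gain. A *local filter* is a system of PDEs, of spatial order at most that of the plant, in which each site is driven by its own measurement only. It may have any number of states and arbitrarily fast dynamics, but only $N$ states are shared with neighbors.

When the Kalman gain has branch points, we prove that the least excess error variance of such filters lies between two constant multiples of $e^{-\gamma N}$. The exponent $\gamma$ is the order of the plant times the conformal modulus of a Riemann surface built from the branch points. For dissipative plants with white noises, $\gamma\ge2\pi$, with equality exactly for advection–diffusion. For these plants we construct a filter within a factor $1+10e^{-(2N-1)\pi}$ of the Kalman filter at every spatial frequency. Two shared signals thus give a loss below $0.1\%$, however slowly the Kalman gain decays. Unless the gain is constant, a vanishing loss requires unboundedly fast dynamics.

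## I. Introduction

The Kalman gain of a spatially invariant system is a convolution, so the optimal filter at one site uses measurements from the whole domain [1], [2]. Arbelaiz, Bamieh, Hosoi and Jadbabaie [1] identified the spatial decay rate $\theta$ of the gain as the distance from the branch points of its symbol to the frequency axis. They tracked these points with the *Branch Point Locus* (BPL). They also found a *matching condition* between dynamics and noises under which the filter becomes

$$\partial_t\tilde\psi=(\mathcal A-\ell)\tilde\psi+\ell y,\qquad \ell>0 \text{ constant}. \tag{1}$$

The filter (1) shares no measurements. It still communicates, because the derivatives in $\mathcal A$ require the estimates of neighboring sites. Under matching, one signal exchanged between neighbors does the work of a fusion center. This suggests the question studied here: *when matching fails, how many such signals are needed for a given accuracy, and can the number be read from the BPL?*

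Conditions for an optimal static gain to be completely decentralized were developed further in [3]. Guarantees for truncated gains and responses [4]–[6] use a communication radius that grows with the accuracy. Controllers with a prescribed neighbor interconnection are synthesized in [7]. High-gain consensus filters approach centralized performance using neighbor communication, but every node exchanges an estimate of the entire state [8]. The closest construction to ours is that of Yakoubi and Lenczner [9], who approximate Riccati operators by rational functions, evaluate these through auxiliary elliptic problems, and prove convergence. Rational graph filters [10] rest on a related idea. To our knowledge, the number of shared signals that is necessary and sufficient has not been determined.

In approximation theory, the $k$-th root asymptotics of best rational approximation to algebraic functions are governed by a minimal condenser capacity [11]–[13]. Strong $L^2$ asymptotics are known for Markov functions on several intervals [14]. The $k$-th root results leave an undetermined subexponential factor. We need bounds up to constants for arbitrary configurations of square-root branch points, and prove them directly.

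**Main Contributions.** The results concern scalar parabolic plants with full-state measurements, rational noise spectra and bounded gain (Assumptions 1 and 2).

1. We determine, up to constant factors, the least loss of a local filter sharing $N$ signals. The lower bound allows any number of private states and any speed.
2. For dissipative plants with white noises we give a filter whose relative loss has a bound independent of the plant and of the noise levels. The exponent $2\pi$ in that bound is best possible.
3. We show that a local filter can be exactly optimal only under matching. Otherwise its speed must diverge as its loss vanishes.

**Paper Structure.** Section II collects background, and Section III formulates the problem. Section IV proves the general law, and Section V treats white noises. Section VI revisits the two examples of [1], and Section VII concludes. Technical lemmas are proved in Appendices I and II.

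## II. Mathematical Preliminaries

**Notation.** The spatial frequency is $\lambda\in\mathbb R$, and symbols are extended to the complex plane through $z=i\lambda$. The Laplace variable is $s$. We write $\|f\|^2=\frac1{2\pi}\int|f(i\omega)|^2d\omega$ for a stable, strictly proper rational function $f(s)$, and $\|f\|=\infty$ for any other rational function.

The map $\zeta=(z-1)/(z+1)$ sends $\Re z>0$ to the unit disk. The $L^2$ norm for normalized arc length on the unit circle $\mathbb T$ is $\|\cdot\|_{\mathbb T}$. Zeros and poles are counted with multiplicity. The *energy* of a function $u$ is $\iint|\nabla u|^2dA$. The letters $c,C$ denote positive constants that may change from line to line.

**Ring domains.** A domain conformally equivalent to $\{1<|\zeta|<e^M\}$ has *modulus* $M$. The harmonic function with values $0$ and $1$ on its two boundary components has energy $2\pi/M$. The unit disk slit along $[0,k]$ has modulus

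$$\mu(k)=\frac\pi2\,\frac{\mathsf K(k')}{\mathsf K(k)},\qquad k'=\sqrt{1-k^2},$$

where $\mathsf K$ is the complete elliptic integral of the first kind. We use the following facts [17, Ch. II]:

$$\mu(k)\mu(k')=\frac{\pi^2}4,\quad \mu(k)<\log\frac4k,\quad \mu\Big(\frac1{\sqrt2}\Big)=\frac\pi2,\quad \mu(3-2\sqrt2)=\pi. \tag{2}$$

Also, $\mu(k)-\log(4/k)\to0$ as $k\to0$, and the sphere slit along $[-\infty,-1]$ and $[0,1]$ has modulus $\pi$.

**Theorem II.1** (Zolotarev; see [18], [19]). *For $0<\kappa<1$ and $m\ge1$ there are $x_1,\dots,x_m\in(\kappa,1/\kappa)$, with $x_jx_{m+1-j}=1$, such that*

$$\max_{\kappa\le x\le1/\kappa}\ \prod_{j=1}^m\Big(\frac{x-x_j}{x+x_j}\Big)^2\le4\exp\Big(-\frac{\pi^2m}{\mu(\kappa^2)}\Big).$$

**Theorem II.2** (Behnke–Stein; see [20, §28]). *On a connected noncompact Riemann surface, every homomorphism from the fundamental group to $(\mathbb C,+)$ is the period map of a holomorphic 1-form.*

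## III. Problem Formulation & Main Results

### A. The spatially invariant system

The plant is

$$\partial_t\psi=\mathcal A\psi+\mathcal Bw,\qquad y=\psi+\mathcal Gv,\qquad x\in\mathbb R. \tag{3}$$

All fields are real and scalar, and $w,v$ are independent unit white noises.

**Assumption 1** (Noise spectra). The operators $\mathcal B,\mathcal G$ are real and spatially invariant, with proper rational symbols that have no real zeros or poles. We write $W=|\hat{\mathcal B}_\lambda|^2$, $V=|\hat{\mathcal G}_\lambda|^2$ and $r=W/V$.

**Assumption 2** (Parabolic dynamics and bounded gain). The operator $\mathcal A$ is a differential operator of order $2n\ge2$ with constant real coefficients. As $|\lambda|\to\infty$, we have $a(\lambda):=\Re\hat{\mathcal A}_\lambda\sim-a_0\lambda^{2n}$ with $a_0>0$, and $r=O(\lambda^{2n})$.

These assumptions hold throughout. They allow unstable modes and cover both case studies of [1]. By [1], the Kalman gain $L$, the optimal error spectrum $P$ and the transfer function $H_*$ of the Kalman filter are

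$$L=a+q,\quad q=\sqrt{a^2+r},\quad P=VL,\quad H_*=\frac{L}{s-\hat{\mathcal A}_\lambda+L}. \tag{4}$$

The function $L=r/(q-a)$ is even, positive and bounded, and $r=L(L-2a)$. The matching condition of [1] is $r=\ell(\ell-2a)$ for a constant $\ell>0$. It holds exactly when $L$ is constant.

### B. The filtering problem

**Definition III.1** (Local filter). A *local filter* is a system

$$\partial_t\mathbf u=F(\partial_x)\mathbf u+\mathbf b\,y,\qquad\tilde\psi=\mathbf c^{\mathsf T}\mathbf u. \tag{5}$$

Here $\mathbf b,\mathbf c\in\mathbb R^d$ are constant, $F$ is a real $d\times d$ matrix polynomial of degree at most $2n$, and $F(i\lambda)$ is Hurwitz for every real $\lambda$. The *width* of the filter is the number of nonconstant columns of $F$.

The width counts the states that are differentiated in space. These are the states a site must make available to its neighbors. The other states are private, and $d$ is unrestricted. The filter (1) has width one.

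With $H(s,\lambda)=\mathbf c^{\mathsf T}(sI-F(i\lambda))^{-1}\mathbf b$, the steady-state error spectrum and the *loss* are

$$S_H(\lambda)=W\Big\|\frac{1-H}{s-\hat{\mathcal A}_\lambda}\Big\|^2+V\|H\|^2,\qquad E(H)=\frac1{2\pi}\int_{\mathbb R}(S_H-P)\,d\lambda. \tag{6}$$

The loss is the error variance at a point minus that of the Kalman filter. We define $E_N$ as the infimum of $E(H)$ over local filters of width at most $N$.

### C. Main results

**Theorem** (informal). *Under Assumptions 1 and 2, if the gain has branch points, then $E_N$ is of exact order $e^{-\gamma N}$. The exponent $\gamma$ depends only on $n$ and on the branch points.*

The least width that achieves a loss $\varepsilon$ is therefore $\gamma^{-1}\log(1/\varepsilon)+O(1)$. The decay rate $\theta$ records the distance of the branch points from the axis. In contrast, $\gamma$ records their positions relative to one another in the hyperbolic geometry of the half-plane.

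**Theorem** (informal). *If, in addition, the noises are white and $a\le0$, a filter of width $N$ is within a factor $1+10e^{-(2N-1)\pi}$ of optimal at every spatial frequency.*

## IV. The Width Needed for Near-Optimal Filtering

### A. The Riccati surface

The branch points of the gain are the zeros and poles of odd order of $a^2+r$. They avoid the imaginary $z$-axis and are symmetric about both axes. Let $z_1,\dots,z_p$ be those with $\Re z_j>0$, and put

$$\Sigma(z)=\prod_{j=1}^p(z_j^2-z^2).$$

Then $\Sigma(i\lambda)>0$ and $a^2+r=Q^2\Sigma$, where $Q$ is a real rational function of $\lambda$ without real zeros or poles. The order of $Q$ at infinity is therefore even. Since $a^2+r\sim a_0^2\lambda^{4n}$, the number $p$ is even too, and $q$ is meromorphic at infinity.

Suppose $p>0$. Let $Y$ be the compact Riemann surface of $q$, and let $\iota:(z,q)\mapsto(z,-q)$ exchange its sheets.

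**Definition IV.1** (Riccati surface and width exponent). The *Riccati surface* $X$ is the part of $Y$ over $\{\Re z\ge0\}\cup\{\infty\}$. It is connected and has two boundary circles $\Gamma_\pm$, on which $\pm q>0$. Let $h$ be harmonic in $X$ with $h=\pm1$ on $\Gamma_\pm$. The *modulus* of $X$ and the *width exponent* are

$$M=\frac{8\pi}{\iint_X|\nabla h|^2dA},\qquad\gamma=2nM. \tag{7}$$

The function $a+q$ is the stabilizing Riccati gain on $\Gamma_+$ and the antistabilizing one on $\Gamma_-$. Thus $M$ measures the conformal distance between the two solutions. When $X$ is a ring domain, $M$ is its usual modulus.

### B. The sharp law

**Theorem IV.1** (Least loss at width $N$). *Let Assumptions 1 and 2 hold. If $p>0$, there are constants $c,C>0$, depending on the plant and noises, such that*

$$c\,e^{-\gamma N}\le E_N\le C\,e^{-\gamma N}\qquad\text{for all }N\ge1.$$

*If $p=0$, then $E_N=0$ for all large $N$.*

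*Proof.* **Lower bound.** Let a local filter have width at most $N$. By Lemma A.1,

$$E(H)\ge\frac1{4\pi^2}\int_0^1\!\!\int_{\mathbb R}V\,|H(i\omega,\lambda)-H_*(i\omega,\lambda)|^2\,d\lambda\,d\omega. \tag{8}$$

Fix $\omega$. A determinant is multilinear in its columns, so $\det(i\omega I-F(z))$ has degree at most $2nN$ in $z$. Hence $H(i\omega,\cdot)$ is a rational function with at most $2nN$ finite poles.

Let $R$ be any rational function with at most $2nN$ finite poles. One of the half-planes $\pm\Re z>0$ contains at most $nN$ of them. Suppose it is the right one. The other case is treated in the same way after the substitution $\lambda\to-\lambda$, which preserves $V$ and $L$.

The function $f=L/(i\omega-\hat{\mathcal A}+L)$ is meromorphic on $Y$. It is not $\iota$-invariant, since otherwise $L=(i\omega-\hat{\mathcal A})f/(1-f)$ would be. On $\mathbb T$ we have $V\,d\lambda\ge c|1-\zeta|^{2l}|d\zeta|$ for some integer $l\ge0$. Lemma B.1, applied to $(1-\zeta)^lf$ and $(1-\zeta)^lR$, gives

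$$\varepsilon_N(\omega):=\inf_R\int_{\mathbb R}V|R-H_*(i\omega,\cdot)|^2d\lambda\ \ge\ c(\omega)\,e^{-2MnN},$$

where $c(\omega)>0$ does not depend on $N$.

The map $\omega\mapsto H_*(i\omega,\cdot)$ is continuous into $L^2(Vd\lambda)$, so each $\varepsilon_N$ is continuous. We may therefore take $c(\omega)=\inf_Ne^{\gamma N}\varepsilon_N(\omega)$, which is measurable and positive. Integration in (8) proves the lower bound.

**Upper bound.** Let $N$ be large, and let $J$ be the largest even integer less than $N$. Apply Lemma B.2 with $k=nJ-k_0$. It provides a gain $K$, rational of degree at most $nJ$ in $\lambda^2$, that is uniformly close to $L$. In particular $K-a\ge q/2\ge c(1+\lambda^2)$. Lemma A.2, with $\xi=\lambda^2$ and $m=n$, now gives

$$E_N\le\frac1{2\pi}\int\frac{V(K-L)^2}{2(K-a)}d\lambda\le C\int\frac{(K-L)^2}{1+\lambda^2}d\lambda\le Ce^{-2Mk}\le Ce^{-\gamma N}.$$

The remaining finitely many $N$ are covered by enlarging $C$, since (1) with a large $\ell$ has finite loss.

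If $p=0$, then $L$ is itself a bounded rational function of $\lambda^2$, and Lemma A.2 applies with $K=L$. ∎

### C. Exact optimality and speed

The filters in the upper bound have auxiliary fields that evolve quickly. Some such feature is unavoidable. Let $\phi(t,\lambda)=\mathbf c^{\mathsf T}e^{tF(i\lambda)}\mathbf b$ be the impulse response, and define the *speed* of a local filter by

$$\varsigma=\sup_{t\ge0,\ |\lambda|\le1}|\partial_t\phi(t,\lambda)|<\infty.$$

**Proposition IV.2** (Matching is necessary). *Under Assumptions 1 and 2, a local filter with zero loss exists if and only if the matching condition holds. If it fails, there is $c>0$ such that every local filter, of any width, has $E(H)\ge c/(1+\varsigma)$.*

*Proof.* Under matching, (1) is the Kalman filter. Otherwise $L$ is real analytic and nonconstant, so its distance $\delta$ from the constants in $L^2(-1,1)$ is positive.

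The optimal impulse response $\phi_*=Le^{(\hat{\mathcal A}-L)t}$ has a finite speed $\varsigma_*$ and starts at $L$. The response $\phi$ starts at the constant $\mathbf c^{\mathsf T}\mathbf b$. Therefore

$$\|\phi(t,\cdot)-\phi_*(t,\cdot)\|_{L^2(-1,1)}\ge\delta-\sqrt2(\varsigma+\varsigma_*)t.$$

Square this and integrate over the interval on which the right side is positive. Lemma A.1 and Plancherel's identity give $E(H)\ge c\delta^3/(\varsigma+\varsigma_*)$. ∎

### D. Reading the exponent from the BPL

**Proposition IV.3** (Evaluation of the modulus). *Let $p>0$, $\theta=\min_j\Re z_j$ and $\Omega=\max_j|z_j|$.*

*(a) If $p=2$, then $M=2\mu(k)$ with $k=|z_1-z_2|/|z_1+\bar z_2|$.*

*(b) In general, $M\ge\pi^2/\big(p\log(4\Omega/\theta)\big)$.*

*(c) With the minimum taken over nonzero polynomials $T$ of degree at most $p-2$,*

$$M=4\pi\min_T\frac{\iint_{\Re z>0}|T|^2|\Sigma|^{-1}dA}{\big|\int_{i\mathbb R}T\,\Sigma^{-1/2}dz\big|^2}.$$

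*Proof.* Pair the branch points, and join each pair by a hyperbolic segment of the half-plane. The complement of the $j$-th segment has modulus $\mu(k_j)$, with $k_j$ defined as in (a). Let $u_j$ be harmonic there, equal to $1$ on the axis and $0$ on the segment.

Off the segments, $q$ has a single-valued branch that is positive on the axis, so $X$ splits into two sheets. The function equal to $\pm\min_ju_j$ on these sheets has the boundary values of $h$. Its energy is at most $\sum_j4\pi/\mu(k_j)$. Dirichlet's principle and (2) give

$$\frac1M\le\sum_{j=1}^{p/2}\frac1{2\mu(k_j)}\le\frac2{\pi^2}\sum_{j=1}^{p/2}\log\frac4{k_j'}.$$

For a pair $z,z'$ we have $k'^2=4\,\Re z\,\Re z'/|z+\bar z'|^2\ge\theta^2/\Omega^2$. This proves (b).

If $p=2$, reflection in the geodesic shows that $u_1$ has equal normal derivatives on the two sides of the slit. The comparison function is then harmonic and equals $h$. This proves (a).

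For (c), let $\eta=f\,dz$ be a holomorphic form on $X$. Stokes' theorem gives $2\int_{\Gamma_+}\eta=\iint_Xdh\wedge\eta$. By the Cauchy–Schwarz inequality,

$$4\Big|\int_{\Gamma_+}\eta\Big|^2\le\frac{8\pi}M\iint_X|f|^2dA,$$

with equality for $\eta=2\partial h$. This form is imaginary along $\partial X$, so it extends by reflection to a holomorphic form on $Y$. The holomorphic forms on $Y$ are exactly $T\Sigma^{-1/2}dz$ with $\deg T\le p-2$. ∎

By (b), for fixed $n$ and $p$, the asymptotic number of signals per digit of accuracy grows at most logarithmically in $\Omega/\theta$.

## V. Dissipative Plants with White Noises: A Universal Filter

Let $\mathcal B=\sigma_w\mathcal I$ and $\mathcal G=\sigma_v\mathcal I$, and put $\rho=\sigma_w/\sigma_v$. We call the plant *dissipative* if $a\le0$ on $\mathbb R$. The normalized gain $g=L/\rho$ and damping $\xi=-a/\rho$ then satisfy

$$\xi=\tfrac12(g^{-1}-g),\qquad 0<g\le1. \tag{9}$$

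### A. Performance

**Theorem V.1** (Universal bound). *Let the plant satisfy Assumption 2, be dissipative, and have white noises. For every $N\ge1$ there is a local filter with $N$ states such that*

$$S_H(\lambda)\le\big(1+10e^{-(2N-1)\pi}\big)P(\lambda)\qquad\text{for all }\lambda\in\mathbb R.$$

*Proof.* Take $\kappa=\sqrt2-1$ and $m=2N-1$ in Theorem II.1. The numbers $t_j=(1-x_j)/(1+x_j)$ are symmetric about zero. Define

$$t=\frac{g-\kappa}{1+\kappa g},\qquad Z(g)=(-1)^{N-1}\prod_{j=1}^{2N-1}\frac{t-t_j}{1+t_jt}.$$

For $0\le g\le1$ we have $|t|\le\kappa$ and $x=(1-t)/(1+t)\in[\kappa,1/\kappa]$. The symmetry of the $t_j$ gives

$$|Z|=\prod_j\Big|\frac{t-t_j}{1-t_jt}\Big|=\prod_j\Big|\frac{x-x_j}{x+x_j}\Big|.$$

Since $\mu(\kappa^2)=\pi$, it follows that $Z^2\le\delta:=4e^{-(2N-1)\pi}<0.18$ on $[0,1]$.

The Möbius maps defining $Z$ fix $\pm i$ and commute with $g\mapsto-1/g$. Hence $Z(-1/g)=-1/Z(g)$ and $Z(\pm i)=\pm i$. Put

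$$K=\rho\,\frac{g-Z}{1+gZ}.$$

After clearing the denominator of $Z$, the numerator and denominator of $K$ have degree at most $2N$ in $g$. Both vanish at $\pm i$, so $K$ has degree at most $2N-2$. Moreover $K$ is invariant under $g\mapsto-1/g$. By (9), it is a real rational function of $\xi$ of degree at most $N-1$. It has no pole for $\xi\in[0,\infty]$, because $|gZ|<1$ there.

Direct calculation gives

$$K-L=-\rho\frac{(1+g^2)Z}{1+gZ},\qquad K-a=\rho\frac{(1+g^2)(1-gZ)}{2g(1+gZ)}>0.$$

The error spectrum $S_K$ of the static gain $K$, given in (11), therefore satisfies

$$\frac{S_K}P-1=\frac{(1+g^2)Z^2}{1-g^2Z^2}\le\frac{2\delta}{1-\delta}<9.8\,e^{-(2N-1)\pi}.$$

Apply Lemma A.2 with $m=1$ and $J=N-1$. Since $P\ge c(1+\lambda^2)^{-n}$, the ratio $|S_H-S_K|/P$ can be made uniformly as small as desired. ∎

The guaranteed relative loss is below $8.1\times10^{-4}$ for $N=2$ and below $1.6\times10^{-6}$ for $N=3$. For $N=2$ the gain is $K/\rho\approx0.732/(\xi+0.694)-0.018$.

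**Corollary V.2** (Networks). *For each $N$ and $\rho$ there are $F_0,F_1\in\mathbb R^{N\times N}$ and $\mathbf b,\mathbf c\in\mathbb R^N$ with the following property. Let $A\preceq0$ be a real symmetric matrix of any size, and let $\dot\psi=A\psi+\sigma_ww$, $y=\psi+\sigma_vv$, with $\sigma_w/\sigma_v=\rho$. Then the filter*

$$\dot{\mathbf u}_i=F_0\mathbf u_i+F_1\sum_jA_{ij}\mathbf u_j+\mathbf b\,y_i,\qquad\tilde\psi_i=\mathbf c^{\mathsf T}\mathbf u_i$$

*is stable. Its error covariance is at most $1+10e^{-(2N-1)\pi}$ times the Kalman covariance, in the semidefinite order.*

*Proof.* For $\mathcal A=\partial_x^2$, the filter constructed above has $F=F_0+F_1\hat{\mathcal A}_\lambda$. Its stability and its bound thus hold for every scalar value $\hat{\mathcal A}_\lambda\in(-\infty,0]$. Now diagonalize $A$ orthogonally. ∎

### B. Diffusion is the extremal plant

**Theorem V.3** (Least exponent). *Under the hypotheses of Theorem V.1, $p>0$ and $\gamma\ge2\pi$. Equality holds if and only if $\mathcal A=a_0\partial_x^2+a_1\partial_x$ with $a_1\in\mathbb R$.*

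*Proof.* If $p=0$, then $q$ is a polynomial, and $(q-a)(q+a)=\rho^2$ forces $a$ to be constant. So $p>0$.

The function $\xi$ has degree $4n$ on $Y$. By (9), $g$ has degree $2n$. Let $U$ be harmonic on the sphere slit along $[0,1]$ and $[-\infty,-1]$, with values $1$ and $-1$ on these slits. This ring has modulus $\pi$, so $U$ has energy $8$, and $U\circ g$ has energy $16n$ on $Y$.

The map $(z,q)\mapsto(-z,q)$ preserves $g$ and exchanges the two halves of $Y$. The energy of $U\circ g$ on $X$ is therefore $8n$. Also $g\in[0,1]$ on $\Gamma_+$ and $g\in[-\infty,-1]$ on $\Gamma_-$, so $U\circ g$ has the boundary values of $h$. Dirichlet's principle gives $M\ge\pi/n$, that is, $\gamma\ge2\pi$.

Equality forces $U\circ g=h$, and hence $|U\circ g|<1$ inside $X$. Then $a$ takes no value in $(-\infty,0]$ at a nonreal $\lambda$. For large $T>0$, the equation $a=-T$ has exactly two real roots, both simple, so $n=1$. The roots of $a=0$ must also be real, so $a=-a_0\lambda^2$.

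Conversely, for this $a$ the points $z_1,z_2$ are a positive multiple of $1\pm i$. Proposition IV.3(a) gives $M=2\mu(1/\sqrt2)=\pi$. ∎

By Theorems IV.1 and V.3, the exponent $2\pi$ in Theorem V.1 cannot be improved, even with unlimited private states.

## VI. Case Studies

### A. Diffusion on the real line

Consider diffusion with exponentially correlated measurement noise. In the dimensionless variables of [1],

$$a=-\Lambda^2,\qquad a^2+r=\Lambda^4+4\Pi_*^2\Lambda^2+4,$$

where $\Pi_*$ is the correlation length divided by the information lengthscale. Matching occurs at $\Pi_*=1$.

For $\Pi_*\ne1$ we have $p=2$ and $(z_1\pm z_2)^2=4(\Pi_*^2\pm1)$. The two points are conjugate with modulus $\sqrt2$ if $\Pi_*<1$, and real if $\Pi_*>1$. Proposition IV.3(a) gives

$$\gamma=2\pi\frac{\mathsf K(k')}{\mathsf K(k)},\qquad k^2=\begin{cases}(1-\Pi_*^2)/2,&0\le\Pi_*<1,\\[2pt](\Pi_*^2-1)/(\Pi_*^2+1),&\Pi_*>1.\end{cases} \tag{10}$$

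The table compares $\gamma$ with the dimensionless decay rate $\Theta$ of [1]. The last column is the long-run factor by which one more signal reduces the loss.

| $\Pi_*$ | $\Theta$ | $\gamma$ | $e^\gamma$ |
|---|---|---|---|
| $0$ | $1$ | $2\pi$ | $535$ |
| $0.9$ | $1.35$ | $10.15$ | $2.6\times10^4$ |
| $\sqrt3$ | $0.59$ | $2\pi$ | $535$ |
| $10$ | $0.10$ | $2.95$ | $19$ |
| $100$ | $0.010$ | $1.75$ | $5.7$ |

As $\Pi_*\to1$, the decay rate tends to the finite value $\sqrt2$, although the filter becomes completely decentralized. The width exponent detects the collision of the branch points, since $e^\gamma\sim(32/|1-\Pi_*^2|)^2$.

As $\Pi_*\to\infty$, the decay length $1/\Theta$ grows like $\Pi_*$. The number $1/\gamma$ grows only like $\pi^{-2}\log\Pi_*$.

### B. Linearized Swift–Hohenberg equation on the real line

Here $a=-(\Lambda^2-\Pi_*^{-2})^2$ and $r=4$, where $\Pi_*$ is the lengthscale of the dynamics divided by the information lengthscale. The formula of [1] gives $\Theta\sim\Pi_*/2$ as $\Pi_*\to0$, so the decay length of the gain diverges.

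The plant is dissipative and the noises are white. By Theorem V.1, two shared signals keep the relative loss below $0.081\%$ at every frequency and for every $\Pi_*>0$. Since $\hat{\mathcal A}$ is real, the same matrices $F_0,F_1$ of Corollary V.2 serve for all $\Pi_*$. By Theorem V.3, $\gamma>2\pi$ throughout.

## VII. Conclusion & Future Work

*Conclusion:* For the plants studied here, the branch points of the Kalman gain determine two communication costs. Their distance from the axis gives the decay rate found in [1]. The modulus of the surface they define gives the number of signals that a near-optimal local filter must share. For dissipative plants with white noises, this number has a bound depending only on the relative accuracy, even when the decay length diverges.

*Future Work:* Our model assumes noiseless continuous-time exchange and places no limit on speed. Proposition IV.2 gives only one side of the trade-off between speed and accuracy. The best constants in Theorem IV.1 and the extension to vector-valued plants also remain open.

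## Appendix I: Structural Properties of Local Filters

### A. The excess error

**Lemma A.1.** *For every local filter and every real $\lambda$, we have $S_H-P\ge V\|H-H_*\|^2$.*

*Proof.* This is the usual orthogonality argument. We may assume $S_H<\infty$. Put $\beta=L-\hat{\mathcal A}$ and $\Delta=(H-H_*)/(s-\hat{\mathcal A})$. Then

$$\frac{1-H}{s-\hat{\mathcal A}}=\frac1{s+\beta}-\Delta,\qquad H=\frac L{s+\beta}+(s-\hat{\mathcal A})\Delta.$$

Thus $\Delta$ is stable, and it is $O(s^{-2})$. Since $W=VL(L-2a)$, we have $VL(s-\hat{\mathcal A})-W=VL(s-\bar\beta)$. With $s=i\omega$, the cross term in (6) is therefore

$$\frac1\pi\Re\int\Delta\,\frac{VL(s-\hat{\mathcal A})-W}{\bar\beta-s}\,d\omega=-\frac{VL}\pi\Re\int\Delta\,d\omega=0.$$

Hence $S_H=P+W\|\Delta\|^2+V\|H-H_*\|^2$. ∎

### B. Local realization of a rational gain

An observer with a real static gain $K(\lambda)>a(\lambda)$ has the error spectrum

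$$S_K=\frac{W+VK^2}{2(K-a)}=P+\frac{V(K-L)^2}{2(K-a)}. \tag{11}$$

We realize rational gains by singular perturbation [21], with estimates uniform in frequency. Put $\varpi=(1+\lambda^2)^n$.

**Lemma A.2.** *Let $\xi(\lambda)\ge0$ be an even real polynomial of degree $2n/m$, where $m\in\{1,n\}$. Let $J\ge0$, with $J$ even unless $m=1$. Let $R$ be a real rational function of degree at most $mJ$ without poles in $[0,\infty]$, and suppose $K=R(\xi)>a$ on $\mathbb R$.*

*Then for every $\delta>0$ there is a local filter with $J+1$ states such that $|S_H-S_K|\le\delta/\varpi$ on $\mathbb R$. It generates an exponentially stable semigroup on $L^2(\mathbb R)^{J+1}$.*

*Proof.* If $J=0$, use (1) with $\ell=K$. Let $J>0$.

*Step 1: factorization.* Multiply the numerator and denominator of $R$ by a power of $1+\xi$, so that the denominator has degree $mJ$. Grouping real factors, write $R$ as a product of fractions $\mathsf n/\mathsf d$ with $\deg\mathsf n\le\deg\mathsf d=2m$, where $\mathsf d$ is monic and positive on $[0,\infty)$. If $J$ is odd, there is one further fraction with $\deg\mathsf n\le\deg\mathsf d=1$. For it we use the scalar block $D_0=\mathsf d$ with output coefficient $\mathsf n$.

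For a fraction of degree $2m$, choose $\xi_0>0$ with $\mathsf d(-\xi_0)\ne0$, and put $\alpha=(\xi+\xi_0)^m$. The polynomial $\mathsf d-\alpha^2$ has degree at most $2m-1$. It therefore factors as $\beta_1\beta_2$ with real factors of degree at most $m$. Set

$$D_0=\begin{pmatrix}\alpha&\beta_1\\-\beta_2&\alpha\end{pmatrix},\qquad\text{so that}\qquad\det D_0=\mathsf d,\quad D_0^{-1}\mathbf e_1=\frac1{\mathsf d}\binom\alpha{\beta_2}.$$

The polynomials $\alpha$ and $\beta_2$ are coprime. Hence $\mathsf n=k_1\alpha+k_2\beta_2$ with real polynomials satisfying $\deg k_2<m$ and $\deg k_1\le m$. Thus $\mathsf n/\mathsf d=(k_1,k_2)D_0^{-1}\mathbf e_1$.

Connect the blocks in series. This gives a block triangular $J\times J$ matrix $D$ and a vector $\mathbf k$ with $K=\mathbf k^{\mathsf T}D^{-1}\mathbf e_1$. Their entries have degree at most $m$ in $\xi$, so they are symbols of real differential operators of order at most $2n$.

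Both $D/\varpi$ and $\mathbf k/\varpi$ are continuous on $\mathbb R\cup\{\infty\}$. Each diagonal block of $D/\varpi$ has positive trace and determinant there. By compactness,

$$\big|(\sigma I+D/\varpi)^{-1}\big|\le\frac C{1+|\sigma|}\qquad(\Re\sigma\ge0). \tag{12}$$

*Step 2: stability.* For $\epsilon>0$, consider

$$\partial_t\tilde\psi=\mathcal A\tilde\psi+\mathbf k^{\mathsf T}\boldsymbol\chi,\qquad\epsilon\,\partial_t\boldsymbol\chi=-D\boldsymbol\chi+\mathbf e_1(y-\tilde\psi).$$

This system has the form (5). Put $K_\epsilon(s)=\mathbf k^{\mathsf T}(\epsilon sI+D)^{-1}\mathbf e_1$. For $\Re s\ge0$, the resolvent identity and (12) give

$$|K_\epsilon-K|\le C\min(1,\epsilon|s|/\varpi).$$

Since $K-a\ge c\varpi$ and $|K-\hat{\mathcal A}|\le C\varpi$, we also have $|s-\hat{\mathcal A}+K|\ge c(|s|+\varpi)$. Consequently

$$s-\hat{\mathcal A}+K_\epsilon=(s-\hat{\mathcal A}+K)(1+O(\epsilon))$$

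uniformly in $\lambda$ and in $\Re s\ge0$.

The characteristic polynomial of the filter is $\det(sI+D/\epsilon)\,(s-\hat{\mathcal A}+K_\epsilon)$. So $F(i\lambda)$ is Hurwitz for all $\lambda$ once $\epsilon$ is small. The limit of $F(i\lambda)/\varpi$ at infinity is block triangular and Hurwitz too. Compactness gives $|e^{tF(i\lambda)}|\le C_\epsilon e^{-c_\epsilon\varpi t}$, which proves the semigroup claim.

*Step 3: performance.* We have $H=K_\epsilon/(s-\hat{\mathcal A}+K_\epsilon)$, and so

$$S_H=\frac1{2\pi}\int\frac{W+V|K_\epsilon(i\omega)|^2}{|i\omega-\hat{\mathcal A}+K_\epsilon(i\omega)|^2}\,d\omega.$$

The same integral with $K$ in place of $K_\epsilon$ is $S_K$. Since $W$, $V$ and $K$ are bounded,

$$|S_H-S_K|\le C\int\frac{\epsilon+\min(1,\epsilon|\omega|/\varpi)}{\omega^2+\varpi^2}\,d\omega\le\frac{C\epsilon\log(1/\epsilon)}\varpi.$$

Take $\epsilon$ small. ∎

## Appendix II: Rational Approximation on the Riccati Surface

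Assume $p>0$, and regard $X$ as a double cover of the closed unit $\zeta$-disk. For a function $f$ on $X$, let $f_\pm$ be its branches near $\Gamma_\pm$.

By uniqueness, $h\circ\iota=-h$. By Green's formula and (7), the outward flux of $h$ through $\Gamma_+$ is $4\pi/M$. Thus

$$\partial_{\mathbf n}h\,|d\zeta|=\pm\frac{4\pi}M\,d\nu\quad\text{on }\Gamma_\pm, \tag{13}$$

where $\nu$ is a probability measure on $\mathbb T$ with bounded density.

The link between rational approximation and condenser moduli goes back to Gonchar [15]. Potential theory on bordered surfaces is used for $k$-th root asymptotics in [13]. The period correction in Lemma B.2 is in the spirit of Widom [16].

### A. The lower bound

**Lemma B.1.** *Let $f$ be meromorphic on $Y$, with $f\circ\iota\not\equiv f$. There is $c>0$ such that, for every $k\ge0$ and every rational $R$ with at most $k$ poles in $|\zeta|<1$,*

$$\|f_+-R\|_{\mathbb T}\ge c\,e^{-Mk}.$$

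*Proof.* *Step 1: an inequality on $X$.* Let $G$ be holomorphic on $X$, with no zeros on $\partial X$. Let $n_\pm$ be the winding numbers of $G_\pm$ along $\mathbb T$. Then $G$ has $n_++n_-$ zeros. Green's formula for $\log|G|$ and $h$, together with (13) and $h\le1$, gives

$$\frac{4\pi}M\int\log\Big|\frac{G_+}{G_-}\Big|\,d\nu=2\pi\Big(n_+-n_--\sum_{G(x)=0}h(x)\Big)\ge-4\pi n_-.$$

Hence

$$\int\log|G_+|\,d\nu\ge\int\log|G_-|\,d\nu-Mn_-. \tag{14}$$

*Step 2: choice of $G$.* Multiply $f$ and $R$ by a fixed polynomial in $\zeta$ that removes the poles of $f$ on $X$. This increases the norm by at most a constant factor and creates no poles in the disk. So assume $f$ is holomorphic on $X$.

Put $\varepsilon=\|f_+-R\|_{\mathbb T}$, which is positive because $f$ is not $\iota$-invariant. It suffices to treat $\varepsilon\le\varepsilon_0$, for a small $\varepsilon_0$ depending only on $f$. In particular, $R$ has no poles on $\mathbb T$.

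Let $B$ be the Blaschke product whose zeros are the poles of $R$ in the disk. Split the Laurent series of $Bf_+$ as $\varphi+u_0$, where $\varphi$ contains the nonnegative powers of $\zeta$. Since $BR$ is holomorphic in the disk, $\|u_0\|_{\mathbb T}\le\varepsilon$.

Choose a constant $t$ with $|t|\le\varepsilon$ such that $G=Bf-\varphi+t$ has no zeros on $\partial X$. This is possible because the image of $\partial X$ has zero area. Put $u=u_0+t$ and $j=f_--f_+\not\equiv0$. Then

$$G_+=u,\qquad G_-=BJ,\qquad J:=j+u/B,\qquad\|u\|_{\mathbb T}\le2\varepsilon.$$

*Step 3: estimates on $\Gamma_-$.* Fix $\varrho>1$ such that $j$ is holomorphic on $1\le|\zeta|\le\varrho$ and has no zero on $|\zeta|=\varrho$. Fix an interior point $\zeta_0$ of this annulus with $j(\zeta_0)\ne0$. Both choices depend only on $f$.

The functions $u$ and $1/B$ are holomorphic for $|\zeta|\ge1$, and $|1/B|\le1$ there. Also $|u|\le C\varepsilon$ for $|\zeta|\ge|\zeta_0|$. For small $\varepsilon_0$ it follows that $|J-j|\le|j|/2$ at $\zeta_0$ and on $|\zeta|=\varrho$.

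By the argument principle, the winding number of $J$ on $\mathbb T$ is at most its winding number on $|\zeta|=\varrho$. The latter equals that of $j$. Therefore $n_-\le k+C$.

Next, $\log|J|$ is subharmonic in the annulus. It is bounded below at $\zeta_0$ and bounded above on the outer circle. Its positive part has bounded integral on $\mathbb T$, since $\|J\|_{\mathbb T}\le C$. Harmonic measure at $\zeta_0$ is comparable to arc length on $\mathbb T$, so the sub-mean inequality bounds the integral of the negative part as well. As $|B|=1$ on $\mathbb T$, we obtain $\int\log|G_-|\,d\nu\ge-C$.

*Step 4: conclusion.* Jensen's inequality and (14) give

$$\log(C\varepsilon)\ge\int\log|u|\,d\nu\ge-C-Mk.\qquad∎$$

### B. The upper bound

**Lemma B.2.** *There are an integer $k_0$ and a constant $C$ with the following property. For every large integer $k$ there is a real rational function $R_k$, of degree at most $k+k_0$ and without poles in $[0,\infty]$, such that $K=R_k(\lambda^2)$ satisfies*

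$$\int_{\mathbb R}\frac{(K-L)^2}{1+\lambda^2}\,d\lambda\le Ce^{-2Mk},\qquad\sup_{\mathbb R}|K-L|\le Ce^{-Mk/2}.$$

*Proof.* *Step 1: a function that is small on $\Gamma_+$.* By reflection, $h$ extends harmonically to the part $X'$ of $Y$ over a slightly larger open disk. Fix a basis of the finitely generated free group $H_1(X',\mathbb Z)$.

By Theorem II.2 there are holomorphic forms $\eta_l$ with period $2\pi i$ on the $l$-th basis cycle and zero on the others. The form $2\partial h$ has real part $dh$, so its periods are $2\pi i\beta_l$ with $\beta_l$ real. Put $t=Mk/4$, and let $\{\cdot\}$ denote the fractional part. Then

$$\Psi=\exp\int\Big(-2t\,\partial h+\sum_l\{t\beta_l\}\eta_l\Big)$$

is single-valued, holomorphic and zero-free.

The map $\tau(z,q)=(\bar z,\bar q)$ preserves $h$ and commutes with $\iota$. Define

$$\Psi_1=\Psi\cdot\overline{\Psi\circ\tau},\qquad U=\Psi_1/(\Psi_1\circ\iota).$$

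Then

$$U\circ\iota=1/U,\qquad U\circ\tau=\bar U,\qquad\log|U|=-Mkh+v_k. \tag{15}$$

Here $v_k$ is a linear combination of finitely many fixed harmonic functions, with bounded coefficients. It is therefore bounded in $C^1(X)$ uniformly in $k$. By (13), the winding number of $U$ on $\Gamma_-$ is $2k+O(1)$.

*Step 2: a meromorphic approximant.* Put

$$U_0=\frac{q+a}{q-a},\qquad\tilde L=L\,\frac{1-U}{1+U_0U}.$$

We have $U_0\circ\iota=1/U_0$ and $L\circ\iota=-L/U_0$, so $\tilde L\circ\iota=\tilde L$. Thus $\tilde L$ is a meromorphic function of $\zeta$ on the closed disk. By (15) it commutes with complex conjugation. Moreover,

$$\tilde L-L=-\frac{L(1+U_0)\,U}{1+U_0U}.$$

The functions $L$ and $U_0$ are holomorphic near $\Gamma_+$, including the point $z=\infty$. Fix $\varrho<1$ so that the annulus $\varrho\le|\zeta|\le1$ contains no branch point and, on its lift next to $\Gamma_+$:

- $L$ and $U_0$ are holomorphic;
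- $h\ge\frac12$;
- $U_0$ has no zero over $|\zeta|=\varrho$.

For large $k$ we have $|U_0U|<\frac12$ on this lift. Hence $\tilde L$ is holomorphic on the annulus, and

$$|\tilde L-L_+|\le Ce^{-Mk}\ \text{ on }\mathbb T,\qquad|\tilde L-L_+|\le Ce^{-Mk/2}\ \text{ on }|\zeta|=\varrho. \tag{16}$$

*Step 3: counting poles.* Apply the argument principle to $1+U_0U$ over $|\zeta|\le\varrho$. On the boundary circle next to $\Gamma_+$ its winding number is zero. On the other circle $|U_0U|>2$, so its winding number equals that of $U_0U$, which is $2k+O(1)$.

The poles of $U_0$ and of $L$ do not depend on $k$. Hence $\tilde L$ has at most $2k+O(1)$ poles on $X$, and at most $k+k_0$ poles in the disk.

*Step 4: symmetrization.* Let $R$ be the sum of the principal parts of $\tilde L$ in the disk. It is a real rational function of degree at most $k+k_0$. It equals the part of the Laurent series of $\tilde L$ on $\mathbb T$ with negative powers.

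The gain is real and even in $\lambda$, and $\lambda\mapsto-\lambda$ corresponds to $\zeta\mapsto1/\zeta$. On $\mathbb T$ we may therefore write $L_+=\ell_0+f(\zeta)+f(1/\zeta)$, where $\ell_0$ is a real constant and $f$ has only negative powers. Define

$$K=\ell_0+R(\zeta)+R(1/\zeta).$$

This is a real even rational function of $z$, of degree at most $2(k+k_0)$, with no poles on $\mathbb T$. It thus has the form $R_k(\lambda^2)$ required.

Orthogonal projection and (16) give $\|R-f\|_{\mathbb T}\le Ce^{-Mk}$. Cauchy's formula on $|\zeta|=\varrho$ gives $\sup_{\mathbb T}|R-f|\le Ce^{-Mk/2}$. Since $|d\zeta|=2\,d\lambda/(1+\lambda^2)$, both claims follow. ∎

## References

[1] J. Arbelaiz, B. Bamieh, A. E. Hosoi, and A. Jadbabaie, "Optimal estimation in spatially distributed systems: how far to share measurements from?" arXiv:2406.14781, 2024.

[2] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

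[3] A. McCurdy, I. Collins, and E. Jensen, "Conditions for complete decentralization of the linear quadratic regulator," arXiv:2604.03490, 2026.

[4] N. Motee and Q. Sun, "Sparsity and spatial localization measures for spatially distributed systems," *SIAM J. Control Optim.*, vol. 55, 2017.

[5] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023.

[6] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[7] R. D'Andrea and G. E. Dullerud, "Distributed control design for spatially interconnected systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[8] S. Battilotti, F. Cacace, M. d'Angelo, and A. Germani, "Asymptotically optimal consensus-based distributed filtering of continuous-time linear systems," *Automatica*, vol. 122, 2020.

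[9] Y. Yakoubi and M. Lenczner, "Semi-decentralized approximation of optimal control of distributed systems based on a functional calculus," arXiv:1310.7100, 2013.

[10] E. Isufi, A. Loukas, A. Simonetto, and G. Leus, "Autoregressive moving average graph filtering," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[11] A. A. Gonchar and E. A. Rakhmanov, "Equilibrium distributions and degree of rational approximation of analytic functions," *Math. USSR-Sb.*, vol. 62, 1989.

[12] L. Baratchart, H. Stahl, and M. Yattselev, "Weighted extremal domains and best rational approximation," *Adv. Math.*, vol. 229, 2012.

[13] L. Baratchart, H. Stahl, and M. Yattselev, "n-th root optimal rational approximants to functions with polar singular set," arXiv:2405.16308, 2024.

[14] M. L. Yattselev, "On $L^2_{\mathbb R}$-best rational approximants to Markov functions on several intervals," arXiv:2202.00800, 2022.

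[15] A. A. Gonchar, "Zolotarev problems connected with rational functions," *Math. USSR-Sb.*, vol. 7, 1969.

[16] H. Widom, "Extremal polynomials associated with a system of curves in the complex plane," *Adv. Math.*, vol. 3, 1969.

[17] O. Lehto and K. I. Virtanen, *Quasiconformal Mappings in the Plane*, 2nd ed. Springer, 1973.

[18] N. I. Akhiezer, *Elements of the Theory of Elliptic Functions*. AMS, 1990.

[19] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[20] O. Forster, *Lectures on Riemann Surfaces*. Springer, 1981.

[21] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.
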